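# Stopping an adaptive importance sampler by adding effective sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive importance sampling changes its proposal in response to earlier samples, and stopping rules designed for a fixed proposal then lose their guarantee. We construct a stopping rule and a confidence ellipsoid of prescribed volume whose coverage tends to the nominal level as the tolerance shrinks, uniformly over adaptation schemes. The adapted proposals need not converge, lie in a parametric family, or give weights of finite variance. We require that a fixed fraction of the draws come from one reference proposal of finite variance and be temporarily withheld from the adaptation, and we choose batch sizes at random. To first order, the rule stops no later than the time at which the effective sample sizes of consecutive short windows, each computed from the mixture of its proposals, add up to the usual threshold. In a stratified Gaussian model, this sum is sharp across a single change of proposal among black-box procedures that remain valid under adaptation and lose nothing when the proposal is unchanged.

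## 1 Introduction

Let $\pi$ be a density on a space $\mathcal X$, available through $\widetilde\pi=Z\pi$ with $Z$ unknown. For $h:\mathcal X\to\mathbb R^p$, the goal is to estimate
$$\mu_h:=\int h(x)\pi(x)\,dx .$$
Importance sampling (IS) does this with weighted draws from a proposal. For a fixed proposal, Agarwal, Vats and Elvira (2021) showed how to decide when there are enough draws. Building on Glynn and Whitt (1992) and Vats et al. (2019), they stop when a multivariate effective sample size (ESS) reaches a known threshold, and prove that the confidence ellipsoid at termination is asymptotically valid.

In practice the proposal is often learned during the run. This is adaptive importance sampling (AIS), which includes population Monte Carlo (Cappé et al., 2004), adaptive multiple IS (Cornuet et al., 2012) and layered AIS (Martino et al., 2017). Many such methods weight each draw against a mixture of proposals (Veach and Guibas, 1995; Elvira et al., 2019). Agarwal et al. advise settling on a proposal before using their rule. They leave open both its use in AIS and variance estimation for modified weights.

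There are two obstacles. An adaptive sampler controls its own variance, and hence its stopping time, with knowledge of its current error. In addition, mixture weights make the weight of a draw depend on later proposals, which depend on that draw. The question is whether a valid stopping rule exists without a convergence theory for the adaptation, and how many samples it needs.

Earlier work restricts the adaptation. Delyon and Portier (2018) prove a central limit theorem for AIS when the conditional variances converge, and note that their argument does not cover mixture weights. Marin et al. (2019) prove consistency for a modified adaptive multiple IS. For adaptive experiments, predictable weights restore normality at a fixed sample size when the conditional variances are known, estimable or suitably stable (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021; Leiner et al., 2025). Blanchet et al. (2026) extend sequential stopping in another direction, to output of infinite variance.

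This paper has two results.

First, Theorem 1 gives a stopping rule with asymptotically exact coverage, uniformly over samplers. A fixed fraction of the draws must come from a reference proposal of finite variance and be withheld from the adaptation for a vanishing fraction of the run. The other proposals are arbitrary. The rule uses randomized batch sizes, and to first order it stops no later than the time at which the ESSs of short windows sum to the threshold of Agarwal et al. Each window is credited with the ESS of its *mixture*, which can be large even when every adapted proposal in it has infinite variance.

Second, Theorem 2 shows that the sum cannot be improved in general. In a stratified Gaussian model, consider a procedure that sees only the proposals, the strata and the values of $h$. If it is valid under adaptation and efficient for an unchanged proposal, it gains nothing to first order from pooling the draws made before and after a single change of proposal.

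The construction borrows several ideas. Reference draws are the defensive sampling of Hesterberg (1995) and Owen and Zhou (2000). Stopping on accumulated information goes back to Lai and Siegmund (1983), and spending a fixed budget through predictable weights appears in Fisher (1998) and Hadad et al. (2021). Drucker (2013) and Qiao and Valiant (2019) showed that averages of an arbitrary sequence can be predicted at a random scale. The lower bound starts from the conditional error principle of Proschan and Hunsberger (1995).

## 2 Adaptive Importance Sampling and Effective Sample Size

A *sampler* consists of a filtration $(\mathcal F_t)$, adapted draws $X_t$, and jointly measurable random densities $q_t$ that can be evaluated. The density $q_t$ is $\mathcal F_{t-1}$-measurable, and $X_t$ has density $q_t$ given $\mathcal F_{t-1}$. Population methods are included by listing their draws one after another.

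Write $\Sigma=\mathrm{Var}_\pi(h)$ and $f=\pi\,(h-\mu_h)$. For a density $q$, the limiting covariance of self-normalized IS and the multivariate ESS per draw are
$$\Omega(q):=\int\frac{ff^T}{q},\qquad e(q):=\left(\frac{|\Sigma|}{|\Omega(q)|}\right)^{1/p}.$$
We set $e(q)=0$ if $\int\|f\|^2/q=\infty$.

Let $v_p$ be the volume of the unit ball and abbreviate the quantile $\chi^2_{1-\alpha,p}$ to $\chi^2$. For a tolerance $\epsilon$, the threshold of Agarwal et al. is
$$L:=v_p^{2/p}\chi^2/\epsilon^2 .$$
All limits are as $\epsilon\to0$, with $p$ and $\alpha\in(0,1)$ fixed.

Fix an integer $r\ge2$ and put $\lambda=1/r$. Every $r$th draw is *reserved*, meaning that its proposal is a fixed density $q_0$. The other draws are *free*. Choose a window length $\ell=\ell(\epsilon)$ that is a multiple of $r$ and satisfies $\ell/\sqrt L\to\infty$ and $\ell/L\to0$. Set
$$J=\lfloor\tfrac13\log_2(L/\ell)\rfloor,\qquad J'=\lceil\sqrt J\rceil,\qquad \Delta=\ell2^J=o(L).$$

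We make two assumptions.

**(A1)** The matrix $\Sigma$ is finite and positive definite, $q_0>0$ on $\mathcal X$, and $\int\pi^2(1+\|h\|^2)/q_0<\infty$.

**(A2)** For each $t\ge 0$, given $\mathcal F_t$, the reserved draws among $X_{t+1},\dots,X_{t+\Delta}$ are iid from $q_0$ and independent of the free draws and proposals with indices in that range.

Assumption (A1) is the usual condition for IS with the single proposal $q_0$. Assumption (A2) holds if the adaptation ignores the reserved draws, or sees them only after a delay of $\Delta$.

For a finite set $B$ of indices, define
$$\psi_B:=\frac1{|B|}\sum_{t\in B}q_t,\qquad \mathrm{ESS}(B):=|B|\,e(\psi_B).$$

**Proposition 1.** *Under (A1), $\mathrm{ESS}(B\cup B')\ge\mathrm{ESS}(B)+\mathrm{ESS}(B')$ for disjoint $B$ and $B'$. If each $\Omega(q_t)$ is finite, then*
$$\mathrm{ESS}(B)\ \ge\ \sum_{t\in B}e(q_t)\ \ge\ |B|\,|\Sigma|^{1/p}\,\Big|\frac1{|B|}\sum_{t\in B}\Omega(q_t)\Big|^{-1/p}.\tag{1}$$

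Divide the run into consecutive windows $B_1,B_2,\dots$ of length $\ell$. Our benchmark is the random time
$$N^*:=\ell\cdot\min\Big\{n:\ \sum_{u=1}^n\mathrm{ESS}(B_u)\ge L\Big\}.\tag{2}$$

**Remark 1.** The right side of (1) is the population version of what the rule of Agarwal et al. would monitor with the weights $\widetilde\pi/q_t$. Up to one window, $N^*$ is therefore no later than the time at which that quantity reaches $L$.

## 3 Using ESS to Stop an Adaptive Simulation

Independently of each other and of the sampler, draw $j$ uniformly from $\{1,\dots,J\}$ and $j'$ uniformly from $\{1,\dots,J'\}$. Group the draws into *batches* of size $m=\ell2^j$, and group the batches into *stages* of $M=2^{J'+j'}$ batches. A stage has $D=mM=o(L)$ draws.

**Weights.** Let $\varphi_k=m^{-1}\sum q_t$, where the sum is over the free draws of batch $k$. The mixture of that batch is $\psi_k=\varphi_k+\lambda q_0$. Put $\varphi_0=(1-\lambda)q_0$ and $\psi_0=q_0$.

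For a free draw $t$ in batch $k$, let $Q_t=m^{-1}\sum q_s$, where the sum is over the earlier free draws of that batch. Define
$$g_t:=\frac1{\psi_{k-1}}\min\Big\{1,\ \frac{m(\varphi_{k-1}-Q_t)_+}{q_t}\Big\},\tag{3}$$
with $g_t=0$ where $q_t=0$. For a reserved draw $t$ in batch $k$, define
$$g_t:=g^0_k:=\frac1{\psi_{k-1}}\Big\{1+\frac{(\varphi_{k-1}-\varphi_k)_+}{\lambda q_0}\Big\}.\tag{4}$$
The weight of draw $t$ is $w_t=\widetilde\pi(X_t)g_t(X_t)$.

The previous mixture thus serves as a forecast of the current one. At each point of $\mathcal X$, the free draws may claim weight up to the forecast, and the reserved draws make up any shortfall. This keeps the weighted sums exactly unbiased. If the forecast is correct, $w_t$ is the usual mixture weight $\widetilde\pi(X_t)/\psi_k(X_t)$.

**The rule.** Let $\widetilde\mu_k=\sum w_th(X_t)/\sum w_t$, with both sums over batch $k$. For stage $i$, form the mean and the batch means covariance
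$$\bar\mu_i:=\frac1M\sum_{k\in\text{stage }i}\widetilde\mu_k,\qquad \widehat\Omega_i:=\frac mM\sum_{k\in\text{stage }i}(\widetilde\mu_k-\bar\mu_i)(\widetilde\mu_k-\bar\mu_i)^T.$$
Let $\widehat\Sigma$ be the self-normalized weighted covariance of the $h(X_t)$ in stage 1. Each stage $i\ge2$ receives an ESS and a matrix weight computed from its predecessor:
$$E_i:=D\left(\frac{|\widehat\Sigma|}{|\widehat\Omega_{i-1}|}\right)^{1/p},\qquad A_i:=(DE_i)^{1/2}\,\widehat\Omega_{i-1}^{-1/2}.$$
We use symmetric square roots. An undefined $\widetilde\mu_k$ is set to $0$, and an undefined or singular $\widehat\Sigma$ is set to $I_p$. If $\widehat\Omega_{i-1}$ is singular, then $E_i$ and $A_i$ are zero.

Stop after the first stage $i^*$ at which
$$S:=\sum_{i=2}^{i^*}E_i\ \ge\ L,$$
so that $T=Di^*$ draws have been made. With $H=\sum_{i=2}^{i^*}A_i$, report
$$\widehat\mu:=H^{-1}\sum_{i=2}^{i^*}A_i\bar\mu_i,\qquad C_\alpha:=\big\{y\in\mathbb R^p:\ \|H(y-\widehat\mu)\|^2\le S\chi^2\big\}.$$

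**Theorem 1.** *Fix $\pi,h,q_0$ satisfying (A1), and fix $r$ and $\ell(\cdot)$ as above. The following hold as $\epsilon\to0$, uniformly over all samplers satisfying (A2).*

*(a) Whenever $T<\infty$, $\mathrm{Vol}(C_\alpha)^{1/p}\le\epsilon|\widehat\Sigma|^{1/(2p)}$. Also, $\widehat\Sigma\to\Sigma$ in probability.*

*(b) $\Pr(T<\infty,\ \mu_h\in C_\alpha)\to1-\alpha$.*

*(c) For every $\delta>0$, $\Pr\{T\le(1+\delta)N^*\}\to1$.*

**Remark 2.** Random batch sizes enter the proof of (b) only to ensure that $\widehat\Omega_i$ is close to $\widehat\Omega_{i-1}$ on average. This property can be inspected in the output.

By Proposition 1, pooling the whole run into one mixture gives an ESS at least as large as the sum in (2), and it can be much larger. We now show that a valid rule cannot, in general, use the difference.

Take $\mathcal X=\{1,\dots,d\}\times\mathbb R^p$. Under $\pi$, the stratum $a$ has probability $\pi_a>0$ and the second coordinate $u$ is independently $\mathcal N(0,I_p)$. Let
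$$h(a,u)=\theta_a+u,\qquad \theta\in\Theta_\epsilon:=\big\{\max\nolimits_a\|\theta_a\|\le L^{-1/4}\big\}.$$
Proposals change only the stratum probabilities, and $q_0=\pi$. Uniformly on $\Theta_\epsilon$, we have $\Sigma\to I_p$ and, for any positive probability vector $\psi$,
$$e(\psi)\to e_0(\psi):=\Big(\sum\nolimits_a\pi_a^2/\psi_a\Big)^{-1}.$$

A *black-box procedure* is a stopping time and a measurable region computed from the realized proposals, the strata, the values $h(X_t)$ and independent randomness. It is not given $\theta$, the coordinates $u$, or the adaptation rule.

Fix two proposals $q,q'$ and $s\in(0,1)$. Put
$$\psi=(1-\lambda)q+\lambda q_0,\qquad \psi'=(1-\lambda)q'+\lambda q_0,\qquad n_1=\lfloor sL/e_0(\psi)\rfloor .$$
The sampler *stay* uses $q$ for all free draws. The sampler *switch* changes to $q'$ after draw $n_1+\Delta$. A *one-switch sampler* chooses between these as a function of $\theta$ and the first $n_1$ draws, and so satisfies (A2). Under stay and switch, respectively, $N^*$ is asymptotic to
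$$N_0:=\frac L{e_0(\psi)},\qquad N_1:=\frac{sL}{e_0(\psi)}+\frac{(1-s)L}{e_0(\psi')}.$$

**Theorem 2.** *In this model, suppose a black-box procedure $(T,C)$ satisfies the following, uniformly over $\theta\in\Theta_\epsilon$.*

*(i) Uniformly over one-switch samplers, $\mathrm{Vol}(C)^{1/p}\le(1+o_P(1))\epsilon$ and $\Pr(\mu_h\in C)\ge1-\alpha-o(1)$.*

*(ii) Under stay, $T\le(1+o_P(1))N_0$.*

*Then there is no $\delta>0$ such that, under switch, $\inf_{\theta\in\Theta_\epsilon}\Pr\{T\le(1-\delta)N_1\}\to1$.*

The procedure of Theorem 1 is a black-box procedure here, since its weights depend on a draw only through its stratum. The bounds in its proof are uniform over bounded $\theta$. It therefore satisfies (i) and (ii), and under switch it attains $N_1$ to first order.

## 4 Examples

### 4.1 The Fixed-Proposal Rule under Adaptation

Let $p=1$, $\mu_h=0$ and $\Sigma=1$. Take two proposals satisfying (A1), with $\Omega$ equal to $1$ and to $\sigma^2>1$. Apply the rule of Agarwal et al., without reserved draws, and use the first proposal for $\lfloor sL\rfloor$ draws. Let $V$ be the standardized estimate at that time. For a standard normal $V'$, define
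$$c_s(v):=\Pr\big(\|\sqrt s\,v+\sqrt{1-s}\,V'\|^2\le\chi^2\big).\tag{5}$$

If the proposal is kept, the rule stops near $L$, and its limiting conditional coverage is $c_s(V)$. If the proposal is changed, the rule stops near $xL$, where $x>1$ solves $x^2=s+\sigma^2(x-s)$. The first phase then contributes a fraction $s/x^2$ of the variance, so the limiting conditional coverage is $c_{s/x^2}(V)$.

These two continuous functions differ at zero, and each has mean $1-\alpha$. A sampler that picks the smaller one therefore has limiting coverage strictly below $1-\alpha$. Proschan and Hunsberger (1995) describe the same effect in clinical trials.

### 4.2 Multivariate Normal with Narrow Proposals

Let $\pi=\mathcal N(0,I_p)$ and $h(x)=x$, and take any $q_0$ satisfying (A1). As in layered AIS, let the free proposals be $\mathcal N(\theta_t,\sigma^2I_p)$, where $(\theta_t)$ is a stationary ergodic Markov chain with marginal $\pi$. If $\sigma^2<1/2$, every free proposal has infinite variance.

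By the ergodic theorem, the mixture of the free proposals in a window approaches $\bar q=\mathcal N(0,(1+\sigma^2)I_p)$ in $L^1$. A Gaussian integral gives
$$e(\bar q)=\frac{(1+2\sigma^2)^{p/2+1}}{(1+\sigma^2)^{p+1}}.$$
The map $e$ is $L^1$-continuous on $\{\psi\ge\lambda q_0\}$. Theorem 1 therefore gives an asymptotically valid ellipsoid after at most $(1+o_P(1))L/\{(1-\lambda)e(\bar q)\}$ draws.

### 4.3 Two Strata

In the model of Theorem 2, take two equally likely strata, with $q=(1,0)$ and $q'=(0,1)$. Then $e_0(\psi)=e_0(\psi')=\lambda(2-\lambda)$.

Suppose the sampler uses $q$ and $q'$ asymptotically equally often in every window, in any data-dependent order. Our rule then stops within $(1+o_P(1))L$ draws.

Suppose instead that it switches once. For small $\lambda$, the pooled mixture ESS reaches $L$ after about $(1-s)L/4$ further draws. The benchmark $N_1$ allows about $(1-s)L/(2\lambda)$ further draws. By Theorem 2, stopping on the pooled ESS is invalid under adaptation, whichever black-box region of the prescribed volume is reported.

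## 5 Discussion

A fixed fraction of reference draws is enough to separate the validity of a stopping rule from the behavior of the adaptation. The threshold $L$ is unchanged, and batch means estimate the variance of the mixture-type weights (3)–(4) even with one draw per proposal.

The guarantee is asymptotic and gives no rate. The number of scales grows only logarithmically, so convergence against the worst sampler may be slow. Each weight needs $O(m)$ proposal evaluations.

Theorem 2 concerns one switch, in a model where the matrices $\Omega(\psi)$ are asymptotically proportional. When they are not, the inequality behind Theorem 1(a) can be strict, and the best stopping time remains open.

## A Appendix

### A.1 Proof of Proposition 1

If $\Omega(q)$ is finite, the Cauchy–Schwarz inequality gives
$$a^T\Omega(q)^{-1}a=\min\Big\{\int u^2q:\ \int uf=a\Big\},$$
with the minimum attained at $u=f^T\Omega(q)^{-1}a/q$.

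Let $q=\sum_i\beta_iq_i$ be a mixture, and insert its minimizer into the problem for each $q_i$. This gives $\Omega(q)^{-1}\succeq\sum_i\beta_i\Omega(q_i)^{-1}$, where terms with infinite $\Omega(q_i)$ are omitted. If $\Omega(q)$ is infinite, so is every $\Omega(q_i)$ with $\beta_i>0$.

Minkowski's inequality, $|G+G'|^{1/p}\ge|G|^{1/p}+|G'|^{1/p}$ for positive semidefinite matrices, now shows that $e$ is concave. This proves superadditivity and the first inequality in (1). The second follows from the convexity of $G\mapsto|G|^{-1/p}$. ∎

Cauchy–Schwarz also gives $a^T\Omega(q)a\ge(\int|a^Tf|)^2$, which is bounded away from zero over unit vectors $a$. Hence, for some constant $e_+$,
$$e_-:=\lambda e(q_0)\le e(\psi)\le e_+\qquad\text{for every density }\psi\ge\lambda q_0.\tag{6}$$

### A.2 Properties of the Weights

The procedure does not depend on $Z$, so take $Z=1$. Write $\mathbb E_{k-1}$ for expectation given $j$, $j'$ and $\mathcal F_{(k-1)m}$. For an integrable scalar or vector function $u$, let
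$$I_k(u):=\frac1m\sum_{t\in\text{batch }k}u(X_t)g_t(X_t),\qquad\zeta_k:=\sqrt m\,I_k(f),\qquad\Gamma_k:=\mathbb E_{k-1}[\zeta_k\zeta_k^T].$$

**Lemma 1.** *Assume (A1) and (A2). There are a constant $c>0$ and a function $\rho$ with $\rho(K)\to0$ as $K\to\infty$, depending only on $\pi,h,q_0,\lambda$, such that:*

*(i) $\mathbb E_{k-1}I_k(u)=\int u$.*

*(ii) If $\int\|u\|^2/q_0<\infty$, then $m\,\mathrm{Var}_{k-1}I_k(u)\preceq\mathbb E_{k-1}\int uu^Tg_k^0\preceq\lambda^{-1}\int uu^T/q_0$.*

*(iii) $\Gamma_k\succeq cI_p$.*

*(iv) $\mathbb E_{k-1}[\|\zeta_k\|^2\mathbf 1\{\|\zeta_k\|>K\}]\le\rho(K)$.*

*Proof.* For a free draw,
$$\frac{q_tg_t}m=\frac{\min(Q_t+q_t/m,\ \varphi_{k-1})-\min(Q_t,\ \varphi_{k-1})}{\psi_{k-1}}.$$
These terms telescope to $\min(\varphi_k,\varphi_{k-1})/\psi_{k-1}$. The $\lambda m$ reserved draws contribute $\{\lambda q_0+(\varphi_{k-1}-\varphi_k)_+\}/\psi_{k-1}$. Together with (3) and (4), this gives, at every point of $\mathcal X$,
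$$\frac1m\sum_{t\in\text{batch }k}q_tg_t=1,\qquad 0\le g_t\le g_k^0,\qquad\frac1{\psi_{k-1}}\le g_k^0\le\frac1{\lambda q_0}.\tag{7}$$

Reveal the free proposals and draws of the batch first, in order, and then the reserved draws. In this order, $g_t$ is known before $X_t$ is revealed. Also $X_t$ has conditional density $q_t$, by the tower property for free draws and by (A2) for reserved draws. Thus
$$d_t:=u(X_t)g_t(X_t)-\int ug_tq_t$$
are martingale differences. By (7), $I_k(u)-\int u=m^{-1}\sum_td_t$, which proves (i). Orthogonality of the $d_t$ and the bound $m^{-1}\sum_tq_tg_t^2\le g_k^0$ prove (ii).

For (iii), take a unit vector $a$ and set $y=a^Tf$. Keeping only the reserved terms gives
$$a^T\Gamma_ka\ge\lambda\,\mathbb E_{k-1}\mathrm{Var}_{q_0}(yg_k^0).$$
If the $q_0$-mean of $yg_k^0$ is nonnegative, then
$$\mathrm{Var}_{q_0}(yg_k^0)\ \ge\ \int\frac{y_-^2q_0}{\psi_{k-1}^2}\ \ge\ \Big(\int(y_-^2q_0)^{1/3}\Big)^3,$$
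by (7), Hölder's inequality and $\int\psi_{k-1}=1$. If the mean is negative, the same bound holds with $y_+$. Both lower bounds are positive, since $\int y=0$ and $a^T\Sigma a>0$. By Fatou's lemma they are lower semicontinuous in $a$, so they have a positive minimum on the unit sphere.

For (iv), write $f=f'+f''$ with $f'=f\mathbf 1\{\|f\|\le bq_0\}$. Split $\zeta_k$ into the corresponding centered parts $\zeta_k'$ and $\zeta_k''$. The martingale differences for $f'$ are bounded by $2b/\lambda$. Azuma's inequality therefore bounds $\mathbb E_{k-1}\|\zeta_k'\|^4$ by a constant depending only on $b,\lambda,p$. By (ii), $\mathbb E_{k-1}\|\zeta_k''\|^2\le\lambda^{-1}\int\|f''\|^2/q_0$, which tends to zero as $b\to\infty$. Letting $K\to\infty$ and then $b\to\infty$ gives (iv). ∎

### A.3 Averages at a Random Scale

The next lemma is a version of the idea of Drucker (2013) and Qiao and Valiant (2019) that needs only first moments. Blocks are consecutive and start at index 1.

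**Lemma 2.** *Let $a_1,\dots,a_n$ be nonnegative random variables with $n^{-1}\sum_t\mathbb Ea_t\le C$. Let $j$ be uniform on $J$ consecutive positive integers and $\tau$ uniform on $\{1,\dots,n\}$, independently of each other and of the $a_t$. Let $n_0,\gamma$ be positive integers such that $n_02^{j+\gamma}$ always divides $n$.*

*Let $U$ and $U^+$ be the averages of the $a_t$ over the blocks containing $\tau$ of lengths $n_02^j$ and $n_02^{j+\gamma}$. Let $U^-$ be the average over the preceding block of length $n_02^j$, defined arbitrarily if there is none. If $\gamma\to\infty$ and $\gamma/J\to0$ with $C$ fixed, then $U-U^+\to0$ and $U^--U^+\to0$ in probability.*

*Proof.* Let $U_l$ be the average over the block of length $n_02^l$ containing $\tau$, and put $y_l=\mathbb E\sqrt{U_l}\in[0,\sqrt C]$. Given the $a_t$ and the longer block, $U_l$ has mean $U_{l+\gamma}$. Expanding the square, with $0/0=0$, gives
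$$\mathbb E\,\frac{(\sqrt{U_l}-\sqrt{U_{l+\gamma}})^2}{2\sqrt{U_{l+\gamma}}}=y_{l+\gamma}-y_l .$$
The sum of the right side over the $J$ values of $j$ telescopes, so its average is at most $\gamma\sqrt C/J\to0$. Since $U$ and $U^+$ are tight, $U-U^+\to0$ in probability.

Except with probability $2^{-\gamma}$, the preceding block lies in the same longer block. Shifting $\tau$ back by one block gives
$$\Pr(|U^--U^+|>\delta)\le2^{-\gamma}+\Pr(|U-U^+|>\delta)\to0.\qquad∎$$

### A.4 Proof of Theorem 1

It suffices to argue along an arbitrary sequence of tolerances $\epsilon\to0$ and samplers satisfying (A2). We let each sampler continue beyond $T$. Constants $C$ depend on neither $\epsilon$ nor the sampler, and matrix norms are Frobenius norms.

Let $N$ be the smallest multiple of $\ell2^{J+3J'}$ that is at least $3L/e_-$. Since $\ell2^{J+3J'}=o(L)$, we have $N=O(L)$. We consider only the first $N$ draws. For arrays indexed by stages, write $x_i\approx y_i$ if
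$$\frac DN\sum_{i=2}^{N/D}\|x_i-y_i\|\to0\quad\text{in probability}.$$

**Step 1: volume.** By construction, $|A_i|^{1/p}=E_i|\widehat\Sigma|^{-1/(2p)}$. Minkowski's inequality gives $|H|^{1/p}\ge S|\widehat\Sigma|^{-1/(2p)}$. Since $S\ge L$,
$$\mathrm{Vol}(C_\alpha)^{1/p}=\frac{v_p^{1/p}(S\chi^2)^{1/2}}{|H|^{1/p}}\le v_p^{1/p}(\chi^2/L)^{1/2}|\widehat\Sigma|^{1/(2p)}=\epsilon|\widehat\Sigma|^{1/(2p)}.$$

For an integrable scalar $u$, split $u$ according to whether $|u|\le bq_0$. Lemma 1(i) and (ii) give
$$\mathbb E_{k-1}\Big|I_k(u)-\int u\Big|\le\frac b{\sqrt{\lambda m}}+2\int|u|\mathbf 1\{|u|>bq_0\}.$$
Apply this to the entries of $\pi$, $\pi h$ and $\pi hh^T$, and average over stage 1. Letting $\epsilon\to0$ and then $b\to\infty$ shows that $\widehat\Sigma\to\Sigma$ in probability. This proves (a).

**Step 2: the covariance estimates are nondegenerate.** Put $W_k=I_k(\pi)$. By Lemma 1,
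$$\mathbb E\max_k(W_k-1)^2\le CN/\ell^2\to0.\tag{8}$$
When $W_k>0$, we have $\widehat\zeta_k:=\sqrt m(\widetilde\mu_k-\mu_h)=\zeta_k/W_k$.

Group the batches of stage $i$ into $M/2$ consecutive pairs $(k,k+1)$. Then
$$\widehat\Omega_i\succeq\frac14\cdot\frac2M\sum_{\text{pairs}}(\widehat\zeta_k-\widehat\zeta_{k+1})(\widehat\zeta_k-\widehat\zeta_{k+1})^T\,\mathbf 1\{\|\zeta_k\|\le K,\ \|\zeta_{k+1}\|\le K\}.$$
Choose $K$ with $8\rho(K)\le c/2$. By (8), replacing $\widehat\zeta$ by $\zeta$ changes the right side by $o_P(1)$, uniformly in $i$.

After this replacement the summands are bounded. By Lemma 1, their conditional means are at least $(2c-8\rho(K))I_p\succeq\frac32cI_p$. Azuma's inequality, applied entrywise, shows that their average is at least $\frac54cI_p$ except with probability at most $2p^2e^{-c'M}$, for a constant $c'>0$.

There are $O(L/\ell)$ stages, and $M\ge2^{\sqrt J}$ grows faster than $\log(L/\ell)$. A union bound gives
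$$\Pr\big\{\widehat\Omega_i\succeq(c/4)I_p\text{ for all }i\le N/D\big\}\to1.\tag{9}$$

We may therefore reset $E_i$ and $A_i$ to zero whenever $\widehat\Omega_{i-1}\not\succeq(c/4)I_p$ or $|\widehat\Sigma|>2|\Sigma|$. This modification is predictable and, with probability tending to one, changes nothing. It ensures that $E_i\le CD$ and $\|A_i\|\le CD$.

**Step 3: each stage predicts the next.** Let $G_i$, $\bar\Gamma_i$ and $\bar\zeta_i$ be the averages of $\zeta_k\zeta_k^T$, $\Gamma_k$ and $\zeta_k$ over stage $i$. Given $j$ and $j'$, Lemma 1 yields $\mathbb E\,\mathrm{tr}\,G_i\le C$ and $\mathbb E\|\bar\zeta_i\|^2\le C/M$. By (8), uniformly in $i$,
$$\|\widehat\Omega_i-G_i\|\le2\|\bar\zeta_i\|^2+o_P(1)\,\mathrm{tr}\,G_i .$$
Hence $\widehat\Omega_{i-1}\approx G_{i-1}$.

Truncating at $\|\zeta_k\|\le K$ and using the orthogonality of martingale differences gives, for every $K$,
$$\mathbb E\big[\|G_i-\bar\Gamma_i\|\ \big|\ j,j'\big]\le K^2/\sqrt M+2\rho(K).$$
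Hence $G_i\approx\bar\Gamma_i$.

Now condition on $j$. The $\zeta_k$ do not depend on $j'$. Apply Lemma 2 to $a_k=(v^T\zeta_k)^2$ for $k\le N/m$, using $n_0=1$, the $J'$ possible values of $M$, and $\gamma=\lceil\sqrt{J'}\rceil$. At a uniformly chosen stage, $v^T(G_i-G_{i-1})v\to0$ in probability. The $a_k$, and therefore their averages, are uniformly integrable by Lemma 1(iv), so the convergence also holds in $L^1$.

This applies along every sequence of values of $j$, and thus uniformly in $j$. Polarization gives $G_{i-1}\approx G_i$. Combining the three relations,
$$\widehat\Omega_{i-1}\approx\bar\Gamma_i.\tag{10}$$
The map $G\mapsto|G|^{-1/p}$ is bounded and Lipschitz on $\{G\succeq(c/4)I_p\}$. Therefore
$$E_i/D\approx(|\Sigma|/|\bar\Gamma_i|)^{1/p}.\tag{11}$$

**Step 4: coverage.** By Lemma 1(ii), the right side of (11) is at least $e_-$. Hence $\sum_{i=2}^{N/D}E_i\ge3L-o_P(L)$, and $\Pr(T\le N)\to1$. On this event $L\le S\le L+CD$, so $S/L\to1$ in probability.

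For batch $k$ in stage $i$, define
$$\xi_k:=\frac{A_i\zeta_k}{M\sqrt{mL}}\,\mathbf 1\{2\le i\le i^*\}.$$
These are martingale differences, because $A_i$ and the indicator are known before stage $i$ begins. They satisfy $\|\xi_k\|\le C(m/L)^{1/2}\|\zeta_k\|$.

When $T\le N$ and all $W_k\ge1/2$,
$$\Big\|L^{-1/2}H(\widehat\mu-\mu_h)-\sum_k\xi_k\Big\|\le C(m/L)^{1/2}\sum_k\|\zeta_k\|\,|W_k-1|.$$
By Lemma 1(ii) and Cauchy–Schwarz, the right side has mean at most $CN/(\ell\sqrt L)\to0$.

By (9) and (10), the conditional covariances satisfy
$$\sum_k\mathbb E_{k-1}[\xi_k\xi_k^T]=\frac1L\sum_{i=2}^{i^*\wedge(N/D)}E_i\,\widehat\Omega_{i-1}^{-1/2}\bar\Gamma_i\widehat\Omega_{i-1}^{-1/2}\to I_p$$
in probability. By Lemma 1(iv), for every $\delta>0$,
$$\sum_k\mathbb E_{k-1}\big[\|\xi_k\|^2\mathbf 1\{\|\xi_k\|>\delta\}\big]\le C\rho\big(\delta C^{-1}\sqrt{L/m}\big)\to0 .$$
The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device) states that these two conditions imply $\sum_k\xi_k\xrightarrow{d}\mathcal N(0,I_p)$. Thus $\|H(\widehat\mu-\mu_h)\|^2/S$ converges to the chi-squared law with $p$ degrees of freedom, which proves (b).

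**Step 5: sample size.** Divide the run into *long blocks* of length $m4^{J'}=o(L)$. Each long block is a union of stages and also a union of windows. Let $\Psi_k$ be the mixture of the long block containing batch $k$, and set
$$\delta_k:=\min\Big\{1,\ \frac{|\psi_k-\Psi_k|+|\psi_{k-1}-\Psi_k|}{q_0}\Big\},\qquad\eta_k:=\lambda^{-2}\int\delta_k\frac{\|f\|^2}{q_0}.$$

Draw $x\sim q_0$ independently. Apply Lemma 2 to $a_t=q_t(x)/q_0(x)$, which has mean one, with $n_0=\ell$ and $\gamma=2J'$. At a uniformly chosen batch, $\delta_k(x)\to0$ in probability. Since $\delta_k\le1$ and $\|f(x)\|^2/q_0(x)^2$ has a fixed integrable law,
$$\mathbb E\Big[\frac mN\sum_k\eta_k\Big]\to0.\tag{12}$$

All the mixtures are at least $\lambda q_0$. Treating the cases $\delta_k<1$ and $\delta_k=1$ separately, (4) and (7) give
$$g_k^0\le\frac1{\psi_{k-1}}+\frac{\delta_k}{\lambda^2q_0},\qquad\frac1{\psi_{k-1}}\le\frac1{\Psi_k}+\frac{\delta_k}{\lambda^2q_0}.$$
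Lemma 1(ii) then yields
$$\Gamma_k\preceq\Omega(\psi_{k-1})+(\mathbb E_{k-1}\eta_k)I_p\preceq\Omega(\Psi_k)+(\eta_k+\mathbb E_{k-1}\eta_k)I_p .$$

Average this over a stage, on which $\Psi_k$ is constant. The matrices $\Omega(\Psi_k)$ are uniformly positive definite, and $G\mapsto|G|^{-1/p}$ is decreasing and Lipschitz above any fixed positive multiple of $I_p$. By (11) and (12), simultaneously for all endpoints $n\le N$ of long blocks,
$$\sum_{i=2}^{n/D}E_i\ \ge\sum_{\text{long blocks }B\subseteq[1,n]}\mathrm{ESS}(B)-o_P(L)\ \ge\ \sum_{u=1}^{n/\ell}\mathrm{ESS}(B_u)-o_P(L).$$
The second inequality is Proposition 1.

By (6), $L/e_+\le N^*\le L/e_-+\ell$. Fix $\delta\in(0,1)$ and let $n$ be the last endpoint of a long block that does not exceed $(1+\delta)N^*$. For small $\epsilon$, we have $N^*\le n\le N$. The last sum above is at least
$$L+e_-(n-N^*)\ge L+\delta Le_-/e_+-o(L).$$
Hence $T\le n$ with probability tending to one, which proves (c). ∎

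### A.5 Proof of Theorem 2

**Lemma 3.** *Suppose that, given some data, $\mu_h\sim\mathcal N(b,vI_p)$, where $Lv\to1/\kappa$ in probability for a constant $\kappa>0$. Let $C$ be a region determined by the data, with $\mathrm{Vol}(C)^{1/p}\le(1+o(1))\epsilon$. Then*
$$\limsup\Pr(\mu_h\in C)\le\Pr\big(\|\mathcal N(0,I_p)\|^2\le\kappa\chi^2\big).$$
*If $\kappa=1$ and $\Pr(\mu_h\in C)\to1-\alpha$, then the events $\{\mu_h\in C\}$ and $\{\|\mu_h-b\|^2\le v\chi^2\}$ differ by an event of probability $o(1)$.*

*Proof.* Put $C'=(C-b)/\sqrt v$, and let $B$ be the centered ball of squared radius $\kappa\chi^2$. Then $\mathrm{Vol}(C')\le\mathrm{Vol}(B)+o_P(1)$. Let $\phi$ be the standard normal density and $\phi_*$ its value on the boundary of $B$. We have
$$0\le\int_{B\triangle C'}|\phi-\phi_*|=\int(\mathbf 1_B-\mathbf 1_{C'})(\phi-\phi_*)\le\int_B\phi-\int_{C'}\phi+o_P(1).$$
This gives the first claim.

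Under the extra hypotheses, it also forces $\int_{C'}\phi\to\int_B\phi$ in probability, and therefore $\int_{B\triangle C'}|\phi-\phi_*|\to0$ in probability. Outside any thin shell around the boundary of $B$, the ratio $\phi/|\phi-\phi_*|$ is bounded. Hence $\int_{B\triangle C'}\phi\to0$ in probability. ∎

Suppose that Theorem 2 fails for some $\delta>0$. By decreasing $\delta$ if necessary, we may write
$$(1-\delta)N_1=n_1+s'L/e_0(\psi')+O(1),\qquad 0<s'<1-s.$$

Give the $\theta_a$ independent $\mathcal N(0,L^{-2/3}I_p)$ priors, and call the resulting joint law $P$. Then $P(\theta\in\Theta_\epsilon)\to1$, and the prior precision is $o(L)$. Let $\mathcal G$ be generated by $\theta$ and the first $n_1$ observations. Let $p_0$ and $p_1$ be the conditional coverage probabilities given $\mathcal G$ under stay and switch. Choosing the smaller of the two defines a one-switch sampler, so (i) gives
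$$\mathbb E\min(p_0,p_1)\ge1-\alpha-o(1).\tag{13}$$

**Step 1: efficiency determines the conditional coverage.** Under stay, (ii) provides a deterministic $n\sim N_0$ with $P(T\le n)\to1$. Replace $C$ by the empty set if $T>n$ or if its volume bound fails. This affects an event of probability $o(1)$.

Given the first $n$ observations and the procedure's own randomness, $\mu_h=\sum_a\pi_a\theta_a$ is $\mathcal N(b,vI_p)$. If $n_a$ denotes the count in stratum $a$, then
$$Lv=L\sum_a\frac{\pi_a^2}{n_a+L^{2/3}}\to1$$
in probability.

Let $\bar h_a$ be the stratum means of the first $n_1$ observations, and put
$$V:=\sqrt{sL}\,\Big(\sum\nolimits_a\pi_a\bar h_a-\mu_h\Big).$$
Empty strata have vanishing probability and can be ignored. The first $n_1$ draws supply an asymptotic fraction $s$ of each stratum, and the shrinkage due to the prior is $O_P(L^{-2/3})$. Therefore
$$\sqrt L\,(b-\mu_h)=\sqrt s\,V+\sqrt{1-s}\,V'+o_P(1),$$
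where $V$ is asymptotically standard normal, and so is $V'$ conditionally on $\mathcal G$.

By (i) and Lemma 3, $p_0-c_s(V)\to0$ in $L^1$, where $c_s$ is the $p$-dimensional version of (5). In particular, $\mathbb Ep_0\to1-\alpha$. Then (13) gives $\mathbb E(p_0-p_1)_+\to0$, and hence
$$\big(c_s(V)-p_1\big)_+\to0\quad\text{in }P\text{-probability}.\tag{14}$$

**Step 2: the first phase is usable only through its overall estimate.** Now run switch. Define a law $P'$ that agrees with $P$, except that in the first $n_1$ observations the mean of stratum $a$ is $\theta_a+\beta_a$. In each of the $p$ coordinates, $\beta$ is an independent centered isotropic Gaussian vector of variance $K/L$ on the subspace
$$\mathcal V=\Big\{x\in\mathbb R^d:\ \sum\nolimits_a\pi_ax_a=0\Big\}.$$

Fix $K$. Given $\theta$, $\beta$ and the strata, this is a Gaussian shift whose squared norm is bounded in probability. Hence $P'$ is contiguous to $P$ as a law for $\theta$, the observations and the procedure's randomness. In particular, (14), the volume bound and the assumed bound on $T$ all hold in $P'$-probability.

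The conditional law of the later observations given $\mathcal G$ is unchanged, so $p_1$ is still the conditional coverage. The shift cancels in $V$ because $\beta\in\mathcal V$. Consequently,
$$P'(\mu_h\in C)=\mathbb E'p_1\ge\mathbb E'c_s(V)-o(1)\to1-\alpha.\tag{15}$$

Under $P'$, the posterior given the first $\lfloor(1-\delta)N_1\rfloor$ observations is Gaussian. Its $p$ coordinates are independent and have the same covariance. Consider one coordinate and write $\theta_a=\mu+\nu_a$ with $\nu\in\mathcal V$. The posterior precision of $(\mu,\nu,\beta)$, divided by $L$, converges in probability to the quadratic form
$$\frac s{e_0(\psi)}\sum_a\psi_a(\mu+\nu_a+\beta_a)^2+\frac{s'}{e_0(\psi')}\sum_a\psi_a'(\mu+\nu_a)^2+\frac{\|\beta\|^2}K .$$
Its minimum over $(\nu,\beta)$ is $\kappa_K\mu^2$, where $\kappa_K$ is the limiting marginal precision of $\mu$ divided by $L$.

The form remains positive definite at $K=\infty$. There, $\nu+\beta$ and $\nu$ vary separately. For any positive probability vector $\psi$, Cauchy–Schwarz gives
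$$\min_{x\in\mathcal V}\sum_a\psi_a(\mu+x_a)^2=e_0(\psi)\mu^2 .$$
Hence $\kappa_\infty=s+s'<1$. By continuity of matrix inversion, $\kappa_K<1$ for some finite $K$.

Fix this $K$, and replace $C$ by the empty set when the time bound or the volume bound fails. Lemma 3 gives $\limsup P'(\mu_h\in C)<1-\alpha$, which contradicts (15). ∎
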